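# A Short Proof of Ishwaran's Lower Rates for the Scale Parameter in Location Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the mixture $\theta(X+Y)$, where $X$ is a known, nondegenerate, square summable series of exponential variables. The unknown independent $Y$ is subject to an exponential moment constraint whose order is $1+d$ times the critical order for $X$. Near any mixture that meets the constraint at a strictly higher order, Ishwaran (1996a) showed that $\theta$ cannot be estimated locally uniformly at a rate faster than $1/\log n$ when $d=0$, or $n^{-d/(2d+1)}$ when $d>0$. We give a short, self-contained proof of this theorem. Censoring the mixing variables makes each perturbed term exactly piecewise exponential. The Hellinger estimates of the original proof are then replaced by an identity, and one calculation covers every $d\ge0$.

*Key words and phrases.* Weibull semiparametric mixture, structural parameter, lower rate, censoring.

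## 1. Introduction

In the duration model of Heckman and Singer (1984), taken without covariates, an observation has the form $[W\exp(Y)]^\theta$. Here $W$ is a standard exponential variable and $Y$ is an independent heterogeneity term with unknown distribution. On the log scale this is the case $X=\log W$ of the location mixture

$$\theta(X+Y),\qquad \theta>0, \tag{1}$$

in which $X$ has a known distribution $F$ and is independent of $Y$.

Jewell (1982) noticed that the Weibull mixture does not identify $\theta$ unless $Y$ is restricted. Ishwaran (1996a) determined how exponential moment restrictions on $Y$ limit the rate of estimation, for all

$$X=\alpha_0+\sum_{j=1}^\infty\alpha_j(W_j-1),\qquad \alpha_1\neq0,\quad |\alpha_1|\ge|\alpha_2|\ge\cdots,\quad \sum_{j=1}^\infty\alpha_j^2<\infty, \tag{2}$$

where the $W_j$ are independent standard exponentials. This class contains $\log W$, for which $\alpha_j=-1/j$ when $j\geq1$. A companion paper [Ishwaran (1996b)] gives a rate-optimal estimator for a class of constrained Weibull mixtures. Our aim is a simpler proof of the lower bound, Theorem 20 of Ishwaran (1996a), in its full generality.

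The original proof, which is the only one we know of, starts from the following decomposition. Let $0<\theta<1$ and $\delta=1-\theta$. If $B\ge0$ is independent of $W$, then

$$W=_D\theta W+B\qquad\text{when}\qquad \mathbb P\{B>t\}=\delta e^{-t}\ \text{ for } t\ge0. \tag{3}$$

This identity also underlies the exponential autoregression of Gaver and Lewis (1980). Applied to every term of (2), it hides a change of scale completely, but the resulting $Y$ violates the moment constraint. Ishwaran repairs finitely many terms by conditioning the nonzero part of $B$ to lie below a level $\tau$. Conditioning disturbs the density of $\theta W+B$ on the whole half-line, and the Hellinger distance must then be estimated through a pointwise bound on a convolution.

We use the censored variable $B\wedge\tau=\min(B,\tau)$ instead. The sum $\theta W+(B\wedge\tau)$ has hazard rate exactly $1$ before $\tau$ and exactly $1/\theta$ after $\tau$, so its chi-square divergence from $W$ has a closed form. Two further steps of the original also drop out. A ratio of two moment generating functions takes the place of an infinite product estimate, and a single choice of $\tau$ and $\theta$ takes the place of separate tunings for $d=0$ and $d>0$.

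The two-point method is due to Le Cam (1973). The termwise use of (3), with finitely many terms modified, is Ishwaran's. After exponentiation, our piecewise exponential law is a Pareto change point distribution. Novak (2014) and Carpentier and Kim (2015) used such alternatives in tail index estimation, where the lower rate $n^{-d/(2d+1)}$ goes back to Hall and Welsh (1984). What we add is that this alternative can be produced inside the mixture model by a bounded mixing variable.

Section 2 recalls the meaning of a lower rate. Section 3 checks identifiability and proves the censored form of (3). Section 4 proves the theorem. We write $\mathbb Pg$ for an expectation and $\mathbb P^n$ for an $n$-fold product measure.

## 2. Locally uniform rates

Let $\mathscr P$ be an identified class of mixtures (1), and let $\lambda(\mathbb P)$ be the scale parameter of $\mathbb P\in\mathscr P$. We use Ishwaran's notion of a rate.

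**Definition 4.** Estimators $\hat\theta_n$ have rate $O_p(\rho_n)$ over families $\mathscr P_n\subseteq\mathscr P$ if, for each $\eta>0$, some finite $\kappa$ satisfies

$$\limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathscr P_n}\mathbb P^n\{|\hat\theta_n-\lambda(\mathbb P)|\ge\kappa\rho_n\}\le\eta .$$

Lower rates come from the usual two-point argument.

**Lemma 5.** *Suppose that $\mathbb P,\mathbb Q\in\mathscr P$ satisfy $|\lambda(\mathbb P)-\lambda(\mathbb Q)|=\delta$ and $\|\mathbb P^n-\mathbb Q^n\|_1\le1$. Then, under at least one of the two models, any given estimator errs by $\delta/2$ or more with probability at least $1/4$.*

**Proof.** Let $A=\{|\hat\theta_n-\lambda(\mathbb P)|\ge\delta/2\}$. On $A^c$ we have $|\hat\theta_n-\lambda(\mathbb Q)|\ge\delta/2$, and $\mathbb P^nA+\mathbb Q^nA^c\ge1-\frac12\|\mathbb P^n-\mathbb Q^n\|_1\ge\frac12$. □

For positive densities $p$ and $q$ on $(0,\infty)$, the Cauchy–Schwarz inequality gives

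$$\|p^{\otimes N}-q^{\otimes N}\|_1^2\le\Big(\int q^2/p\Big)^N-1. \tag{6}$$

## 3. Identifiability and a censored decomposition

For a distribution $G$ and $0<M\le\infty$, put

$$r_0(G,M)=\sup\{r\ge0: G\exp(\pm rY)<1+M\},$$

and let $\mathscr G_M(R+)$ be the class of $G$ with $r_0(G,M)\ge R$. By convexity, $G\in\mathscr G_M(R+)$ exactly when $G\exp(sY)<1+M$ for all $|s|<R$.

The series (2) converges almost surely, because its terms are independent and centered with summable variances. By Fatou's lemma,

$$\mathbb Pe^{sX}\le e^{s\alpha_0}\prod_{j=1}^\infty\frac{e^{-s\alpha_j}}{1-s\alpha_j}<\infty\qquad\text{when } |s\alpha_1|<1, \tag{7}$$

since the factors are $1+O(\alpha_j^2)$. At $s=1/\alpha_1$ the first term of the series makes $\mathbb Pe^{sX}$ infinite. Hence $r_0(F,\infty)=1/|\alpha_1|$.

Identification follows by Ishwaran's argument. If the distribution of $Y$ is in $\mathscr G_M(R+)$ with $R\ge1/|\alpha_1|$, the moment generating function of (1) is finite for $|s|<1/(\theta|\alpha_1|)$ and infinite at $s=1/(\theta\alpha_1)$. This determines $\theta$. Dividing by $\mathbb Pe^{s\theta X}$ for $s$ near $0$ then determines the distribution of $Y$.

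The next lemma is the key step. Its case $\tau=\infty$ proves (3).

**Lemma 8.** *Let $0<\theta<1$, $\delta=1-\theta$ and $0<\tau\le\infty$. Let $W$ have density $p(t)=e^{-t}$, $t>0$, and let $B\ge0$ be independent of $W$, with $\mathbb P\{B>t\}=\delta e^{-t}$ for $t\ge0$. Then $\theta W+(B\wedge\tau)$ has density*

$$q(t)=\begin{cases}e^{-t},&0<t<\tau,\\ e^{-\tau}\,\theta^{-1}e^{-(t-\tau)/\theta},&t\ge\tau,\end{cases} \tag{9}$$

*and*

$$\int q^2/p=1+\frac{\delta^2e^{-\tau}}{1-\delta^2}. \tag{10}$$

**Proof.** Conditioning on $B$ shows that the density is $\theta^{-1}e^{-t/\theta}h(t)$, where

$$h(t)=\mathbb P\big[e^{(B\wedge\tau)/\theta}\,1\{B\wedge\tau\le t\}\big].$$

For $t<\tau$ we have $h(t)=\theta+\delta\int_0^te^{\delta x/\theta}\,dx=\theta e^{\delta t/\theta}$, which gives the first line of (9). For $t\ge\tau$ the function $h$ is constant. The mass remaining beyond $\tau$ is $e^{-\tau}$, which gives the second line. Finally, integration gives $\int q^2/p=1-e^{-\tau}+e^{-\tau}/[\theta(2-\theta)]$, and $\theta(2-\theta)=1-\delta^2$. □

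## 4. Lower rates for series of exponentials

Two requirements govern the choice of $\delta$ and $\tau$. The moment constraint will ask that $\delta\int_0^\tau e^{dt}\,dt$ be small. By (10), $n$ observations will fail to reveal the change of scale if $n\delta^2e^{-\tau}$ is small. Balancing the two gives the rates.

**Theorem 11** [Ishwaran (1996a), Theorem 20]. *Let $X\sim F$ have the form (2), let $d\ge0$ and $0<M\le\infty$, and put $R_d=(1+d)r_0(F,\infty)$. Let $\mathscr P$ be the class of mixtures (1) whose $Y$ has distribution in $\mathscr G_M(R_d+)$. Let $\mathbb P_0$ be the law of $\theta_0(X+Y_0)$, where $Y_0$ has distribution in $\mathscr G_M(R'+)$ for some $R'>R_d$. Set*

$$a_n=\begin{cases}1/\log n,&d=0,\\ n^{-d/(2d+1)},&d>0.\end{cases}$$

*Then there are $c>0$ and families $\mathscr P_n=\{\mathbb P_0,\mathbb Q_n\}\subseteq\mathscr P$, converging uniformly in $\mathscr L_1$ to $\mathbb P_0$, such that for all large $n$ every estimator satisfies*

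$$\max_{\mathbb P\in\mathscr P_n}\mathbb P^n\{|\hat\theta_n-\lambda(\mathbb P)|\ge ca_n\}\ge\tfrac14. \tag{12}$$

*In particular, no estimators have rate $O_p(\rho_n)$ over $\mathscr P_n$ with $\rho_n=o(a_n)$.*

For the Weibull mixture, $r_0(F,\infty)=1$, so the constraint bounds the moments of $e^{Y}$ and $e^{-Y}$ of orders below $1+d$.

**Proof of Theorem 11.** Divide $X$ and the mixing variables by $|\alpha_1|$, and the observations by $\theta_0|\alpha_1|$. We may then assume that $|\alpha_1|=\theta_0=1$. Write $R=R_d=1+d$. Fix $k\ge1$ with $R|\alpha_{k+1}|<1$, and write

$$X=\sum_{j\le k}\alpha_jW_j+T,\qquad T=\beta+\sum_{j>k}\alpha_j(W_j-1),$$

where $\beta$ is a constant. Put $\phi(s)=\mathbb Pe^{sT}$ and $\psi(s)=\mathbb Pe^{sY_0}$. By (7) applied to $T$, and because $R'>R$, both functions are finite, hence continuous, on an open interval containing $[-R,R]$. Also $\psi(\pm R)<1+M$, so we can fix $\varepsilon>0$ with

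$$e^{kR\varepsilon}\,\psi(\pm R)<1+M\qquad\text{and}\qquad e^{kd^2\varepsilon^2}<2. \tag{13}$$

Let $J(t)=\int_0^te^{dx}\,dx$, and define

$$\tau=\frac{\log n}{2d+1},\qquad \delta=\frac{\varepsilon}{J(\tau)},\qquad\theta=1-\delta. \tag{14}$$

Then $\delta/a_n$ has a finite positive limit, and so $\theta\to1$. We consider only large $n$; for the remaining $n$, take $\mathbb Q_n=\mathbb P_0$.

*The alternative.* Let $B_1,B_2,\dots$ be copies of $B$, independent of one another and of the $W_j$ and $Y_0$. They have mean $\delta$ and finite variance, so

$$U=\delta\beta+\sum_{j>k}\alpha_j(B_j-\delta)$$

converges almost surely. By (3), $\theta T+U=\beta+\sum_{j>k}\alpha_j(\theta W_j+B_j-1)=_DT$. Define $Y$, which is independent of $X$, by

$$\theta Y=\sum_{j\le k}\alpha_j(B_j\wedge\tau)+U+Y_0,$$

and let $\mathbb Q_n$ be the law of $\theta(X+Y)$. With $V_j=\theta W_j+(B_j\wedge\tau)$, we have

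$$X+Y_0=\sum_{j\le k}\alpha_jW_j+(T+Y_0),\qquad \theta(X+Y)=_D\sum_{j\le k}\alpha_jV_j+(T+Y_0), \tag{15}$$

and the summands on each right-hand side are independent.

*The constraint.* Put $b=R\delta/\theta$, so that $R/\theta-1=d+b$. Integrating the tail of $B\wedge\tau$ and using $t\le J(t)$,

$$\mathbb Pe^{R(B\wedge\tau)/\theta}=1+b\int_0^\tau e^{dt+bt}\,dt\le1+b\int_0^\tau J'(t)e^{bJ(t)}\,dt=e^{bJ(\tau)}=e^{R\varepsilon/\theta}.$$

The relation $\theta T+U=_DT$ gives $\mathbb Pe^{sU}=\phi(s)/\phi(\theta s)$ at $s=\pm R/\theta$. Since $|\alpha_j|\le1$ and $B_j\ge0$, it follows that

$$\mathbb Pe^{\pm RY}\le e^{kR\varepsilon/\theta}\,\frac{\phi(\pm R/\theta)}{\phi(\pm R)}\,\psi(\pm R/\theta)\ \longrightarrow\ e^{kR\varepsilon}\,\psi(\pm R).$$

By (13), $\mathbb Q_n\in\mathscr P$ for all large $n$.

*The distance.* By (15), a sample of size $m$ from either model is obtained in the same way from $mk$ independent variables: form the linear combinations and add independent copies of $T+Y_0$. These variables have density $p$ for $\mathbb P_0$ and density $q$ for $\mathbb Q_n$. A common randomized map cannot increase the $\mathscr L_1$-distance, so (6) and (10) give

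$$\|\mathbb P_0^m-\mathbb Q_n^m\|_1^2\le\exp\Big(\frac{mk\,\delta^2e^{-\tau}}{1-\delta^2}\Big)-1. \tag{16}$$

Taking $m=1$ shows that $\mathscr P_n$ converges uniformly in $\mathscr L_1$ to $\mathbb P_0$. For $m=n$, use (14) and $e^{d\tau}=1+dJ(\tau)$ to get

$$n\delta^2e^{-\tau}=(\delta e^{d\tau})^2=(\delta+d\varepsilon)^2\longrightarrow d^2\varepsilon^2 .$$

By (13), the right-hand side of (16) is eventually less than $1$. The two scale parameters differ by $\delta$, which is at least $2ca_n$ for some $c>0$, so Lemma 5 gives (12). The final assertion follows by taking $\eta<1/4$ in Definition 4. □
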